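# Multi-Attribute Graph Estimation from a Single Attribute per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a multi-attribute Gaussian graphical model, each of $p$ nodes carries a vector of $m$ attributes. Existing estimators of the graph use all the attributes. We study the case where only one scalar is recorded per node. Hidden variables can then far outnumber observed ones, and the conditional independence graph of the data is typically complete. We show that the multi-attribute graph can nevertheless be recovered. On a random $d$-regular graph with $d\ge4$, the threshold for identifiability is of order $m=\sqrt p$. If $m\le c\sqrt p$, the law of one attribute determines both the graph and $m$ for almost every precision matrix. If $m\ge C\sqrt p$, the graph can produce every covariance matrix. We also give a rank test for finite samples. It applies to every well-conditioned model with uniformly nonsingular edge blocks on a bounded-degree graph with minimum degree at least three and girth at least $C\ln(m+\ln p)$. From one random, noisy combination of the attributes of each node, it recovers the graph exactly with $(m+\ln p)^{O(1)}$ samples, in polynomial time for fixed $m$. The full precision matrix is also estimated, up to a change of basis at each node. No irrepresentability or weak-coupling condition is needed.

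**Index Terms**—Graph learning, multi-attribute graphs, hidden attributes, latent variables, identifiability, rank constraints, random regular graphs.

## I. Introduction

A conditional independence graph (CIG) joins two variables when they remain dependent given all the others. For Gaussian data, its edges are the nonzero off-diagonal entries of the precision matrix [1]. In a multi-attribute model each node is a vector, and the edges are the nonzero off-diagonal blocks [2], [3]. Tugnait [4] analyzes estimators of this graph based on sparse-group lasso, log-sum and smoothly clipped absolute deviation penalties.

This theory assumes that every attribute is recorded, but in practice the list of attributes is a matter of availability. The financial example in [4] shows that the choice matters. For the same 97 stocks, the log-sum estimator finds 684 edges from four attributes and 128 from closing prices alone, and four attributes are hardly a complete description of a firm. Unrecorded attributes transmit dependence along every path of the graph. Hence the CIG of the recorded variables need not resemble the graph of the underlying system.

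Our objective is to determine when the underlying graph can still be learned. We treat the extreme case of one recorded scalar per node.

### A. Related Work

The estimators of [2]–[4], and the extension to dependent data in [5], use all coordinates of each node. Sparse plus low-rank methods [6], [7] allow latent variables, provided that they are few and an irrepresentability-type condition holds. Here there are $(m-1)p$ latent variables, and their contribution generally has full rank.

Spectral methods for multivariate latent trees [8] require each observed vector to have at least the dimension of the hidden vectors. Locally tree-like graphs with hidden nodes are learned in [9] under correlation decay, using distances between pairs of observed nodes. Rank constraints [10] identify latent hierarchies in which each latent group has enough pure children [11]. For scalar models observed in unknown noise, [12] and [13] recover equivalence classes of graphs. To our knowledge, no earlier result recovers an unknown graph with cycles whose nodes all have a larger dimension than what is observed of them.

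We borrow several ideas. Pooling observations to see a larger hidden state is classical when the graph is a known chain [14], [15]. Distinguishing models by the ranks of submatrices of a Jacobian follows [16], and bounding such ranks through leading terms is in the spirit of [17]. We also use infinitesimal completability of Gram matrices [18], decay of inverses of sparse matrices [19], and skeleton approximation [20].

### B. Our Contributions

Theorems 1 and 2 determine, up to constant factors, how many attributes a random regular graph can hide while remaining identifiable. The answer is of order $\sqrt p$ per node, that is, $p^{3/2}$ hidden variables behind $p$ observed ones. Theorem 1 also covers every graph with minimum degree at least three and girth above $4\lceil\log_2m\rceil+4$.

Theorems 3 and 4 give finite-sample recovery of the graph and of the $mp\times mp$ precision matrix on locally tree-like graphs, under a visibility condition. Theorem 5 verifies that condition for every well-conditioned model with uniformly nonsingular edge blocks, when the recorded combination of attributes is chosen at random.

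### C. Outline

Sec. II describes the model. Sec. III introduces the rank test, and Sec. IV shows how to compute it. The theorems are stated in Sec. V and proved in Appendices A–C. We report no numerical experiments.

### D. Notation

For a matrix $X$, we write $\|X\|$, $\|X\|_F$ and $\|X\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry. Its $i$th largest singular value is $\sigma_i(X)$. The submatrix with rows $A$ and columns $B$ is $X_{AB}$, and the block of nodes $j,k$ is $X^{(jk)}$.

The set of nodes within graph distance $s$ of $v$ is $\mathcal B(v,s)$. The girth is the length of a shortest cycle. In a tree, a *branch* at $v$ is a component left after deleting $v$. A walk is *non-backtracking* if it never immediately reverses a step.

"Generic" means outside the zero set of a nonzero polynomial. Random $d$-regular graphs are uniformly distributed with $d$ fixed, and w.h.p. means with probability tending to one as $p\to\infty$.

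## II. System Model

Let $z_1,\dots,z_p\in\mathbb R^m$ be jointly Gaussian with mean zero, covariance $\Sigma\succ0$ and precision matrix $\Omega=\Sigma^{-1}$. The multi-attribute graph $\mathcal G=(V,\mathcal E)$ has $V=\{1,\dots,p\}$ and joins $j\ne k$ exactly when $\Omega^{(jk)}\ne0$. We observe $n$ independent copies of the vector $y\in\mathbb R^p$ given by

$$y_j=u_j^\top z_j+e_j. \tag{1}$$

The unit vectors $u_j$ are unknown and are the same in all samples. The $e_j$ are zero-mean Gaussian, independent of each other and of $z$. Their variances are unknown and may be zero. Let $\Gamma=\operatorname{cov}(y)$ and $K=\Gamma^{-1}$.

In the noiseless case we may take $y_j$ to be the first attribute of $z_j$. Put $h=m-1$. By completing the square in $\Omega^{(jj)}$, we can redefine the $h$ hidden attributes of node $j$ so that this block becomes $\operatorname{diag}(\Theta_{jj},I_h)$. This changes neither $y$ nor $\mathcal G$. Listing the observed variables first, we obtain

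$$\Omega=\begin{bmatrix}\Theta&\Lambda^\top\\ \Lambda&I-D\end{bmatrix},\qquad K=\Theta-\Lambda^\top(I-D)^{-1}\Lambda. \tag{2}$$

Here $\Theta$ is supported on the diagonal and on $\mathcal E$. The blocks $\lambda_{vw}\in\mathbb R^h$ of $\Lambda$ and $D_{vw}=D_{wv}^\top\in\mathbb R^{h\times h}$ of $D$ vanish unless $\{v,w\}\in\mathcal E$. There are $p+m^2|\mathcal E|$ parameters in all.

If $\mathcal G$ is connected and $m\ge2$, then generically $K$ has no zero entry. By a suitable choice of $\Theta$, one can even make $K$ vanish exactly on $\mathcal E$. Thus neither the support of $K$ nor its large entries identify $\mathcal G$.

## III. A Rank Test for Edges

Suppose for the moment that $\mathcal G$ is a tree. An edge $\{j,k\}$ splits the other nodes into the side $A$ of $j$ and the side $B$ of $k$. Conditioning on $z_j$ and on $z_k$, respectively, gives

$$\operatorname{rank}\Gamma_{A,\,B\cup\{j,k\}}\le m,\qquad \operatorname{rank}\Gamma_{A\cup\{j,k\},\,B}\le m. \tag{3}$$

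Under the conditions of Sec. V-B, a non-adjacent pair satisfies (3) for no partition with both parts large. The test searches for such a partition in a small window around the pair.

The test uses $m$ and the quantities $d,\beta,\gamma,Q$ of Sec. V-B. Set

$$\rho=1-\beta^{-2},\qquad L=\lceil\log_2(2dQ+3)\rceil+1,\qquad \tau=\gamma^{2L}/2,$$

$$R_0=\max\Big\{L,\ 2\Big\lceil\frac{\ln(2\beta/\tau)}{\ln(1/\rho)}\Big\rceil\Big\},\qquad R=4R_0,\qquad \eta=\frac{\gamma^{2R}}{4\beta^3d^R}. \tag{4}$$

**Algorithm 1: Rank test**

1. Compute $\hat\Gamma=n^{-1}\sum_{t=1}^n y(t)y(t)^\top$.
2. Link $a\ne b$ if $|\hat\Gamma_{ab}|\ge\tau$. Let $W_j$ be the set of nodes within two links of $j$.
3. For each pair $j\ne k$ with $k\in W_j$, put $W=(W_j\cup W_k)\setminus\{j,k\}$. Skip the pair if $|W|<6dQ$.
4. For all $m$-subsets $A_0,B_0$ of $W$ with $\hat\Gamma_{A_0B_0}$ invertible, form the residuals
$$E_{ab}=\hat\Gamma_{ab}-\hat\Gamma_{aB_0}(\hat\Gamma_{A_0B_0})^{-1}\hat\Gamma_{A_0b},\qquad a,b\in W\cup\{j,k\}.$$
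5. Put $\{j,k\}$ in $\hat{\mathcal E}$ if, for some $A_0,B_0$, there is a partition $W=A\cup B$ with $|A|,|B|\ge2dQ$ such that $|E_{ab}|\le\eta$ on both $A\times(B\cup\{j,k\})$ and $(A\cup\{j,k\})\times B$.

## IV. Computation

Step 5 does not require enumerating partitions. Fix $A_0,B_0$, and draw an arc $a\to b$ when $|E_{ab}|>\eta$. Call $A\subseteq W$ *feasible* if no arc leaves $A$ and no arc goes from $\{j,k\}$ to $W\setminus A$. We seek a feasible set with size in $[2dQ,\,|W|-2dQ]$.

Feasible sets are closed under union and intersection. For each $a\in W$, a reachability search finds the least feasible set containing $a$, if there is one. Every nonempty feasible set is a union of these least sets.

Discard the least sets that are too large. If a remaining one has at least $2dQ$ elements, it is a solution. Otherwise, merge them one at a time until the union has at least $2dQ$ elements. It then has fewer than $4dQ\le|W|-2dQ$ elements, so it is a solution. If the union never reaches size $2dQ$, there is no solution. Each candidate pair therefore costs $|W|^{O(m)}$ arithmetic operations.

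## V. Theoretical Analysis

### A. The Identifiability Threshold

In this subsection there is no noise and $y_j$ is the first attribute. Let $\mathcal M(\mathcal G,m)$ be the set of $\Omega\succ0$ whose graph is contained in $\mathcal G$. It is open in a linear space, and "almost every" refers to Lebesgue measure on that space. Let $\mathcal V(\mathcal G,m)$ be the real Zariski closure of the corresponding matrices $K$.

Call a pair $j\ne k$ *free* in a set $\mathcal V$ of symmetric matrices if changing the entry $K_{jk}=K_{kj}$ of any $K\in\mathcal V$ keeps it in $\mathcal V$. Given $K$, intersect all the sets $\mathcal V(\mathcal G',m')$ that contain it. Let $\mathcal G^*(K)$ be the graph of pairs that are free in this intersection. This rule uses only $K$; in particular, it does not use $m$.

*Theorem 1 (Identifiability).* Suppose that either

- (a) $\mathcal G$ has minimum degree at least 3 and girth greater than $4\lceil\log_2m\rceil+4$, or
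- (b) $\mathcal G$ is a random $d$-regular graph with $d\ge4$, and $m\le c_d\sqrt p$, where $c_d>0$ is a suitable constant depending only on $d$.

Then the following holds, w.h.p. in case (b). We have

$$\dim\mathcal V(\mathcal G,m)=\delta(|\mathcal E|,m):=m^2|\mathcal E|+p-p\binom{m-1}{2}, \tag{5}$$

and for almost every $\Omega\in\mathcal M(\mathcal G,m)$:

- (i) $\mathcal G^*(K)=\mathcal G$, and $m$ is the least $m'$ with $K\in\mathcal V(\mathcal G,m')$.
- (ii) Any model that yields the same $K$, with at most $m$ attributes per node and at most $|\mathcal E|$ edges, has graph $\mathcal G$. •

*Theorem 2 (Converse).* Let $d\ge3$. There is a constant $C_d$ such that a random $d$-regular graph $\mathcal G$ has the following property w.h.p. For every $m\ge C_d\sqrt p$, every positive definite $K$ is produced by an $m$-attribute model with graph exactly $\mathcal G$. Moreover, if $\mathcal G'\ne\mathcal G$ is a relabeling of $\mathcal G$, no function of $K$ returns the correct graph almost everywhere on both $\mathcal M(\mathcal G,m)$ and $\mathcal M(\mathcal G',m)$. •

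The proofs are in Appendices A and B.

*Remark 1.* The model has of order $m^2p$ parameters and $K$ has of order $p^2$ entries. The two theorems show that graph recovery stops, up to constants, where these counts meet. Theorem 1 places no bound on eigenvalues or coupling strengths. If more attributes are recorded, it still applies after the extra ones are discarded. □

### B. Finite-Sample Recovery

We return to the noisy model (1) and assume the following.

- **(A1)** Every node has degree between 3 and $d$.
- **(A2)** For some $\beta>1$, we have $\beta^{-1}I\preceq\Sigma\preceq\beta I$ and $\operatorname{var}(e_j)\le\beta$ for all $j$.

Some further condition is necessary, since the recorded attributes could be independent of all the others. Let

$$c_{va}=\operatorname{cov}(z_v,y_a)=\Sigma^{(va)}u_a\in\mathbb R^m.$$

Fix $\gamma\in(0,1)$ and an integer $Q\ge\max\{2,m\}$, and take $R$ from (4). Call a node $v$ *visible* if, for every unit vector $x\in\mathbb R^m$, fewer than $Q$ nodes $a\in\mathcal B(v,R)\setminus\{v\}$ satisfy

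$$|x^\top c_{va}|<\gamma^{\operatorname{dist}(v,a)}. \tag{6}$$

In words, each feature of $v$ is correlated with all but a few nearby observations. Call a node $j$ *$g$-good* if $\mathcal B(j,g)$ induces a tree and every node of $\mathcal B(j,R)$ is visible.

*Theorem 3 (Graph Recovery).* Assume (A1) and (A2). There is a constant $C_0$, depending only on $d,\beta,\gamma$, for which the following holds. If

$$n\ge Q^{C_0}\ln p\qquad\text{and}\qquad g\ge C_0\ln Q,$$

then with probability at least $1-1/p$, Algorithm 1 uses $O(np^2)+pQ^{O(m)}$ operations and correctly decides every pair that contains a $g$-good node. In particular, $\hat{\mathcal E}=\mathcal E$ if all nodes are $g$-good. •

*Theorem 4 (Precision Matrix).* Assume the conditions of Theorem 3, and let all nodes be $g$-good. With the same probability and order of cost, one can compute $\hat\Omega\in\mathbb R^{mp\times mp}$ such that

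$$\|\hat\Omega-\Omega'\|\le Q^{C_0}\Big(\sqrt{\ln(p)/n}+\rho^g\Big).$$

Here $\Omega'$ is the precision matrix of $(T_1z_1,\dots,T_pz_p)$ for some square matrices $T_v$ with $\operatorname{cov}(T_vz_v)=I_m$. •

Visibility follows from a minimum edge strength when the recorded directions are random.

*Theorem 5 (Random Attributes).* Assume (A1), (A2), and $\sigma_m(\Omega^{(jk)})\ge\nu>0$ on every edge. Let the $u_j$ be independent and uniform on the unit sphere. There are constants $C_1,C_2$, depending only on $d,\beta,\nu$, for which the following holds. Run Algorithm 1 with

$$\gamma=\frac{\nu}{4d\beta^2},\qquad Q=\lceil C_1(m+\ln p)^2\rceil,\qquad n\ge(m+\ln p)^{C_2},$$

and let $g\ge C_2\ln(m+\ln p)$. With probability at least $1-2/p$, every node $j$ for which $\mathcal B(j,g)$ induces a tree is $g$-good, and all pairs containing such a node are decided correctly. Consequently:

- (i) If the girth exceeds $2g+1$, then $\hat{\mathcal E}=\mathcal E$ and the bound of Theorem 4 holds.
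- (ii) If $\mathcal G$ is a random $d$-regular graph and $m$ is fixed, then w.h.p. the Hamming distance between $\hat{\mathcal E}$ and $\mathcal E$ is $(\ln p)^{O(1)}$. •

Theorems 3–5 are proved in Appendix C.

*Remark 2.* With all attributes observed and no irrepresentability condition, the graph recovery guarantee of [4, Theorem 3] needs $n$ of order at least $p\ln p$. On the narrower class considered here, Theorem 5 needs one attribute and, for fixed $m$, polylogarithmically many samples. When $Q$ is bounded, Theorem 3 needs $O(\ln p)$ samples. □

## VI. Conclusions

A multi-attribute graph can be determined from a single attribute, although the CIG of that attribute is typically complete. On random regular graphs this remains true up to order $\sqrt p$ attributes per node, and no further. On locally tree-like graphs, a local rank test recovers the graph with a sample size polynomial in $m$ and $\ln p$.

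Two questions remain open. The running time of the test is exponential in $m$, and we have no efficient method that reaches the $\sqrt p$ threshold. Our results also do not cover graphs with many short cycles or with nodes of degree below three.

## Appendix A: Technical Lemmas and Proof of Theorem 1

We use standard facts from [21]. The real Zariski closure of the image of a rational map is irreducible. It is unchanged if the domain is restricted to a nonempty open set, and its dimension is the maximal rank of the Jacobian, which is attained generically. A proper algebraic subset of an irreducible algebraic set has smaller dimension.

In particular, the parameters in (2) may range over all values with $I-D$ invertible. Hence every edge of $\mathcal G$ is free in $\mathcal V(\mathcal G,m)$.

The matrix $K$ is unchanged by rotations of the hidden attributes of each node. For skew-symmetric matrices $S_v$, the directions

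$$\dot\lambda_{vw}=S_v\lambda_{vw},\qquad \dot D_{vw}=S_vD_{vw}-D_{vw}S_w \tag{7}$$

therefore lie in the kernel of the Jacobian. If $\dot D_{vw}=0$ in (7), then $S_v$ commutes with $D_{vw}D_{vw}^\top$. Generically this matrix has distinct eigenvalues, which forces $S_v=0$. Thus every graph without isolated nodes satisfies

$$\dim\mathcal V(\mathcal G,m)\le\delta(|\mathcal E|,m). \tag{8}$$

The main task is to prove the reverse inequality, even after one non-edge entry of $K$ is deleted.

*Lemma 1.* Let $h\ge1$, let $J,J'$ be finite sets, and let $Z\subseteq J\times J'$. Assume that either

- (a) $|J|,|J'|>h$ and $|Z|\le1$, or
- (b) $N\le|J|,|J'|\le N^2$ for some $N\ge10^4h$, and each row and column of $Z$ has at most $N/100$ elements.

Then generic $F\in\mathbb R^{h\times J}$ and $F'\in\mathbb R^{h\times J'}$ have the following property. If $\Delta=\dot F^\top F'+F^\top\dot F'$ vanishes outside $Z$, then $\dot F=MF$ and $\dot F'=-M^\top F'$ for some matrix $M$. •

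*Proof.* Let $\Pi,\Pi'$ be the orthogonal projections onto the row spaces of $F,F'$. Then $(I-\Pi)\Delta(I-\Pi')=0$. We claim that this equation has no nonzero solution supported on $Z$. In case (a) this holds because generically neither row space contains a coordinate vector.

In case (b), the claim asserts injectivity of a linear map that depends rationally on $(F,F')$. One example therefore suffices, and we take standard Gaussian matrices. By [22], an $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$, and has $\sigma_a\ge\sqrt b-\sqrt a-t$ if $a\le b$. Each bound fails with probability at most $e^{-t^2/2}$.

Take $t=\sqrt N/10$. Since $2(N^2+1)e^{-N/200}<1$, there is a realization with $\sigma_h(F),\sigma_h(F')\ge0.8\sqrt N$ in which the submatrices of $F$ selected by the columns of $Z$, and those of $F'$ selected by its rows, all have norm at most $0.3\sqrt N$. Apply $\|\Pi x\|\le\|Fx\|/\sigma_h(F)$ to the columns of $\Delta$, and its analogue to the rows. As $\Delta=\Pi\Delta+(I-\Pi)\Delta\Pi'$, we get

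$$\|\Delta\|_F\le\|\Pi\Delta\|_F+\|\Delta\Pi'\|_F\le\tfrac34\|\Delta\|_F.$$

This proves the claim.

Hence $\dot F^\top F'=-F^\top\dot F'$. Multiplying by a right inverse of $F'$ gives $\dot F=MF$. Substituting back gives $\dot F'=-M^\top F'$. ■

Call two walks starting at the same node *compatible* if the reverse of the first, followed by the second, is the unique shortest path between its ends. Initial segments of compatible walks are compatible.

A *probe system* of depth $s\ge2$ consists of a set $P_{vw}$ of walks of length $s$ beginning $v,w$ for each directed edge $(v,w)$, and a graph $H_v$ on the neighbors of each node $v$. We require the following.

- **(P1)** Each $H_v$ is connected and not bipartite.
- **(P2)** One of two alternatives holds for all $v$ and all edges $\{w,w'\}$ of $H_v$, taken in either order.
  - (a) $|P_{vw}|\ge m$, and every pair in $P_{vw}\times P_{vw'}$ is compatible.
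  - (b) For a common $N\ge10^4m$, we have $N\le|P_{vw}|\le N^2$, and each walk of $P_{vw}$ is incompatible with at most $N/200$ walks of $P_{vw'}$.
- **(P3)** At least $m$ walks of each $P_{vw}$ become initial segments of walks in $\bigcup_xP_{wx}$ when their first node is deleted.

*Lemma 2.* If $m\ge2$ and $\mathcal G$ has a probe system, then (5) holds and the free pairs of $\mathcal V(\mathcal G,m)$ are exactly the edges. •

*Proof.* Fix a non-edge $e$. For a walk $\alpha=(v_0,\dots,v_l)$ with $l\ge1$, define

$$f(\alpha)=D_{v_0v_1}\cdots D_{v_{l-2}v_{l-1}}\lambda_{v_{l-1}v_l}\in\mathbb R^h.$$

Let $\alpha,\alpha'$ be compatible walks of positive length with far ends $a,b$. Then $\Theta_{ab}=0$, and expanding $(I-tD)^{-1}$ in (2) gives

$$-t^{\,2-\operatorname{dist}(a,b)}K_{ab}(\Lambda,tD)\longrightarrow f(\alpha)^\top f(\alpha')\qquad(t\to0). \tag{9}$$

The left side extends analytically to $t=0$, so its derivatives in $(\Lambda,D)$ converge as well. Let $\Psi(\Lambda,D)$ collect the right sides of (9) over all such pairs with $\{a,b\}\ne e$. We show that, at a generic point, every $(\dot\Lambda,\dot D)$ in the kernel of $d\Psi$ has the form (7).

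*Step 1: one node.* Fix $v$. Each probe starting at $v$ is a unique shortest path, so different probes at $v$ have different far ends. Their vectors $f(\alpha)$ therefore involve different blocks of $\Lambda$. When the edge blocks of $D$ are invertible, these vectors can be prescribed arbitrarily. Hence they are jointly generic, and any $h$ of them are independent.

Let $F_w$ have columns $f(\alpha)$, $\alpha\in P_{vw}$. For an edge $\{w,w'\}$ of $H_v$, the derivative of $F_w^\top F_{w'}$ vanishes except at incompatible pairs and at no more than one entry corresponding to $e$. Lemma 1 gives $\dot F_w=M_wF_w$ and $M_{w'}=-M_w^\top$. The matrix $M_w$ is unique because $F_w$ has full row rank.

Following an odd cycle of $H_v$ shows that some $M_w$ is skew-symmetric. By connectedness, all the $M_w$ equal one skew-symmetric matrix $S_v$.

The direction (7) changes $f(\alpha)$ by $S_{v_0}f(\alpha)$. After subtracting it, we may assume that $\dot f(\alpha)=0$ for every probe.

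*Step 2: initial segments.* Let $\bar\alpha$ be an initial segment of a probe, of positive length. By (P2), it is compatible with at least $m$ probes $\alpha'$, and at most one of these pairs has ends $e$. Thus $\dot f(\bar\alpha)$ is orthogonal to $h$ independent vectors $f(\alpha')$, so it is zero. Segments of length one give $\dot\Lambda=0$.

*Step 3: edges.* For $\alpha\in P_{vw}$, let $\alpha^-$ be $\alpha$ without its first node. Then $f(\alpha)=D_{vw}f(\alpha^-)$. By (P3) and Step 2, $\dot D_{vw}$ annihilates $h$ independent vectors $f(\alpha^-)$. Hence $\dot D=0$.

It follows that $d\Psi$ has rank at least $(m^2-1)|\mathcal E|-p\binom h2$. By (9), for small $t\ne0$ the same bound holds at $(\Lambda,tD)$ for the Jacobian of the non-edge entries of $K$ other than $e$. The parameters $\Theta$ act only on the diagonal and edge entries, and they add $p+|\mathcal E|$ to the rank.

So the projection of $\mathcal V(\mathcal G,m)$ that deletes entry $e$ has dimension at least $\delta(|\mathcal E|,m)$. With (8), this proves (5). If $e$ were free, the projection would have dimension $\delta(|\mathcal E|,m)-1$. Hence $e$ is not free. ■

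*Lemma 3.* For $d\ge4$ there is $c_d>0$ such that w.h.p. a random $d$-regular graph has a probe system for every $m\le c_d\sqrt p$. •

*Proof.* Put $q=d-1$ and $\ell=\lfloor\frac1{15}\log_qp\rfloor$. Let $s$ be the largest integer with $q^{2s}\le c_0p$, where $c_0\in(0,1)$ will depend only on $d$. Put $N_0=q^{s-1}$. For large $p$ we have $s\le8\ell$.

By [23, Lemma 2.1], w.h.p. every ball of radius $\lfloor\frac15\log_qp\rfloor\ge3\ell$ contains at most one cycle. We work on this event. In a graph with at most one cycle, at most two non-backtracking walks of a given length join two given nodes.

*Step 1: avoiding short cycles.* Call a cycle *short* if its length is at most $4\ell$. Each node lies on at most one short cycle. Call a non-backtracking walk *admissible* if no two consecutive edges of it lie on the same short cycle. Join $w,w'$ in $H_v$ when $(w,v,w')$ is admissible. Then $H_v$ is a complete graph on $d\ge4$ nodes with at most one edge removed, which gives (P1).

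Any $\ell$ consecutive steps of an admissible walk include at most one step along a short cycle. Indeed, these steps and all short cycles they meet lie in one ball of radius $3\ell$. Within that ball, a non-backtracking walk that leaves the cycle cannot return to it.

An admissible walk has $q$ admissible extensions by one step, or $q-1$ if its last edge is on a short cycle. The latter happens at most eight times in $s$ steps. So the set $\mathcal A_{vw}$ of admissible walks of length $s$ beginning $v,w$ satisfies

$$c_1N_0\le|\mathcal A_{vw}|\le N_0,\qquad c_1=(2/3)^8. \tag{10}$$

*Step 2: bad walks.* Call an admissible walk $\pi=(\pi_{-s},\dots,\pi_s)$ *bad* if it is not the unique shortest path between its ends. Put $\epsilon=(c_1/400)^2$. We will show that w.h.p.

$$\text{every node is the midpoint of at most }\epsilon N_0^2\text{ bad walks.} \tag{11}$$

Consider a uniformly chosen non-backtracking walk with $\pi_0=v$. For $t\ge\ell$ and any node $x$,

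$$P\big(\pi_t=x\mid \pi_i,\ i\le t-\ell\big)\le2q^{-\ell}, \tag{12}$$

and a symmetric bound holds for $t\le-\ell$. An admissible walk that repeats a node contains a cycle that is not short, so it repeats a node at indices more than $4\ell$ apart. By (12), there are $O(s^2q^{2s-\ell})=o(N_0^2)$ such walks with midpoint $v$.

A bad walk $\pi$ without repeated nodes has a *shortcut*. This is a path $\xi$ from some $\pi_r$ to some $\pi_t$, of length at most $|t-r|$, that shares no edge or interior node with $\pi$. To find one, take a different shortest path between the ends of $\pi$ and cut it at its visits to $\pi$. The absolute index differences of the pieces sum to at least $2s$, and their lengths sum to at most $2s$. Pieces that are edges of $\pi$ contribute equally to both sums, so one of the other pieces is a shortcut.

The shortcut closes a cycle that contains two consecutive edges of $\pi$. That cycle is not short, so $|t-r|>2\ell$. We may therefore orient $\xi$ so that $|t|\ge\ell$.

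*Step 3: counting.* Let $k=\lceil\ln p\rceil$. A *chain* is a sequence $(\pi^1,\xi^1,\dots,\pi^k,\xi^k)$ in which the $\pi^i$ are paths of length $2s$ with a common midpoint, each $\xi^i$ is a shortcut of $\pi^i$, and the last node of $\xi^i$ lies on no $\pi^l$ or $\xi^l$ with $l<i$.

Suppose that (11) fails at $v$, and build a chain one pair at a time. The earlier pairs occupy $O(sk)$ nodes. By (12), only $O(s^2kq^{2s-\ell})=o(N_0^2)$ walks with midpoint $v$ meet these nodes at an index $|t|\ge\ell$. Hence there are at least $(\epsilon N_0^2/2)^k$ chains.

For an upper bound, generate the graph by a uniform pairing of $dp$ half-edges. The result is simple with probability bounded away from zero, and it is then uniform [24]. Encode a potential chain by its midpoint, the indices $r,t$ of each shortcut, and the half-edge chosen at each step. Each $\pi^i$ has $O(q^{2s})$ codes. Each $\xi^i$ has

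$$\sum_{r,t}\ \sum_{l\le|t-r|}dq^{l-1}=O(q^{2s})$$

codes.

Fix a code and reveal the pairing along its walks, in order. If the code gives a chain, then the last edge of each $\xi^i$ has not been revealed earlier, and it must arrive at a node that is already determined. This has conditional probability at most $2/p$. The expected number of chains is thus at most $p(Cq^{4s}/p)^k$, with $C$ depending only on $d$.

By Markov's inequality, w.h.p. there are at most $p^2(Cq^{4s}/p)^k\le(Ce^2c_0q^{2s})^k$ chains. For small $c_0$, this is less than $(\epsilon N_0^2/2)^k$. This proves (11).

*Step 4: pruning.* At each $v$, delete from $\bigcup_w\mathcal A_{vw}$ every walk that is the second half of more than $\sqrt\epsilon N_0$ bad walks. By (11), at most $\sqrt\epsilon N_0$ walks are deleted at $v$. Let $P_{vw}$ be what remains of $\mathcal A_{vw}$, and put $N=c_1N_0/2$. Since $\sqrt\epsilon N_0=N/200$, (10) gives (P2)(b) whenever $m\le N/10^4$. This bound on $m$ is of order $\sqrt p$.

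Finally, delete the first node of each walk in $\mathcal A_{vw}$ and append one admissible step. This maps $\mathcal A_{vw}$ injectively into $\bigcup_x\mathcal A_{wx}$. At least $(c_1-2\sqrt\epsilon)N_0\ge m$ walks survive together with their images, which gives (P3). ■

*Proof of Theorem 1.* If $m=1$, then $\mathcal V(\mathcal G,1)$ is a coordinate subspace and the conclusion of Lemma 2 is immediate. Let $m\ge2$. In case (a), take $s=\lceil\log_2m\rceil+1$, all non-backtracking walks of length $s$, and complete graphs $H_v$. This is a probe system because $2^{s-1}\ge m$ and the girth exceeds $4s$. In case (b), use Lemma 3. So in all cases (5) holds and the free pairs are the edges.

If $\mathcal V(\mathcal G,m)\not\subseteq\mathcal V(\mathcal G',m')$, then the $\Omega\in\mathcal M(\mathcal G,m)$ with $K\in\mathcal V(\mathcal G',m')$ form a null set. There are countably many pairs $(\mathcal G',m')$. Hence, for almost every $\Omega$,

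$$K\in\mathcal V(\mathcal G',m')\ \Longrightarrow\ \mathcal V(\mathcal G,m)\subseteq\mathcal V(\mathcal G',m'). \tag{13}$$

The intersection that defines $\mathcal G^*(K)$ is then $\mathcal V(\mathcal G,m)$, so $\mathcal G^*(K)=\mathcal G$. Since $|\mathcal E|\ge p$, the function $\delta(|\mathcal E|,\cdot)$ is strictly increasing. By (8) and (13), $K\notin\mathcal V(\mathcal G,m')$ for $m'<m$. This proves (i).

For (ii), let the competing model have graph $\mathcal G'=(V,\mathcal E')$. Pad it with independent attributes so that each node has $m$. By (13), $\mathcal V(\mathcal G,m)\subseteq\mathcal V(\mathcal G',m)$. The graph $\mathcal G'$ has no isolated node, since such a node would force entries to vanish that are free in $\mathcal V(\mathcal G,m)$. Therefore

$$\delta(|\mathcal E|,m)\le\dim\mathcal V(\mathcal G',m)\le\delta(|\mathcal E'|,m)\le\delta(|\mathcal E|,m).$$

Thus $|\mathcal E'|=|\mathcal E|$, and the two irreducible sets coincide. Every edge of $\mathcal G'$ is free in this common set, so $\mathcal E'\subseteq\mathcal E$. Hence $\mathcal E'=\mathcal E$. ■

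## Appendix B: Proof of Theorem 2

We use two properties that a random $d$-regular graph has w.h.p. First, for a constant $\iota>0$, every $U\subseteq V$ has at least $\iota\min\{|U|,p-|U|\}$ edges to its complement [25]. Second, for a constant $c>0$, there are $t\ge c\sqrt p$ disjoint connected sets $Z_1,\dots,Z_t$, any two of which are joined by an edge [26].

*Step 1: routing.* A depth-first tour of a spanning tree has $2p-1$ terms and visits each node at most $d+1$ times. Cut it into $t$ nonempty consecutive pieces $X_1,\dots,X_t$, each with at most $\lceil2p/t\rceil$ terms. Assign each node $a$ to one piece $X_{i(a)}$ that contains it.

Place a unit supply at one node of each $X_i$ and a unit demand at one node of each $Z_i$. The net supply of any set $U$ is at most $(d+1)\min\{|U|,p-|U|\}$. By the integral max-flow min-cut theorem, the supplies can be joined to the demands by paths that use each edge at most $\kappa=\lceil(d+1)/\iota\rceil$ times.

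Let $Y_i$ be the union of $X_i$, its path, and the set $Z_l$ in which that path ends. Each $Y_i$ is connected, and any two are joined by an edge. Each node lies in at most $d\kappa+d+3$ of them.

*Step 2: the model.* Give node $v$ one attribute $\zeta_{a,v}$ for each $a$ with $v\in Y_{i(a)}$, and let $y_a=\zeta_{a,a}$. This uses at most $(d\kappa+d+3)\lceil2p/t\rceil=O(\sqrt p)$ attributes per node. For each $a<b$, choose equal or adjacent nodes $v_{ab}\in Y_{i(a)}$ and $w_{ab}\in Y_{i(b)}$. For a symmetric $p\times p$ matrix $J$ and a number $M>0$, consider the quadratic form

$$\sum_aJ_{aa}y_a^2+2\sum_{a<b}J_{ab}\,\zeta_{a,v_{ab}}\zeta_{b,w_{ab}}+M\sum_a\ \sum_{\substack{\{v,w\}\in\mathcal E\\ v,w\in Y_{i(a)}}}(\zeta_{a,v}-\zeta_{a,w})^2.$$

It couples only equal or adjacent nodes.

Change variables to $y$ and the differences $\zeta_{a,v}-y_a$, $v\ne a$. The last sum is a positive definite form in the differences alone. When the differences vanish, the first two sums equal $y^\top Jy$. The Schur complement on $y$ is therefore $K_M(J)=J+O(1/M)$, uniformly for bounded $J$.

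Given $K\succ0$ and large $M$, the continuous map $J\mapsto K+J-K_M(J)$ sends the closed unit ball about $K$ into itself. Brouwer's theorem gives $J$ with $K_M(J)=K$. The hidden block and its Schur complement are both positive definite, so the form defines a Gaussian model.

Add one attribute per node carrying an independent scalar model with graph exactly $\mathcal G$, and fill any remaining attributes with independent variables. This proves the first claim.

*Step 3: no recovery rule.* The smooth map $\Omega\mapsto K$ takes $\mathcal M(\mathcal G,m)$ onto the positive definite cone. By Sard's theorem, almost every $K$ is a regular value. Near a preimage of a regular value, the map is a coordinate projection in suitable charts. By Fubini's theorem, a rule that returns $\mathcal G$ for almost every $\Omega$ must return $\mathcal G$ for almost every $K$. The same holds for the relabeling $\mathcal G'$, and both conclusions cannot be true. ■

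## Appendix C: Lemma 4 and Proofs of Theorems 3–5

For $U\subseteq V$, let $\Sigma_{[U]}$ be the inverse of the principal submatrix of $\Omega$ on the nodes $U$. The following is a simple form of the decay bound in [19].

*Lemma 4.* Assume (A2), and let $a,b\in U$.

- (a) If $a$ and $b$ are at distance at least $s$ in the subgraph induced on $U$, then $\|\Sigma_{[U]}^{(ab)}\|\le\beta\rho^s$.
- (b) If $\mathcal B(a,s)\subseteq U$, then $\|\Sigma^{(ab)}-\Sigma_{[U]}^{(ab)}\|\le2\beta\rho^s$. •

*Proof.* We have $\Sigma_{[U]}=\beta^{-1}\sum_{l\ge0}(I-\Omega_{UU}/\beta)^l$ and $\|I-\Omega_{UU}/\beta\|\le\rho$. The terms with $l\ge s$ contribute at most $\beta\rho^s$ in norm. In case (a), the earlier terms have zero $(a,b)$ block. In case (b), their $(a,b)$ blocks agree with those for $U=V$. ■

*Proof of Theorem 3.* Implied constants depend only on $d,\beta,\gamma$, and not on $C_0$. By (4), $R=O(\ln Q)$, so $d^R$, $\gamma^{-R}$, $1/\tau$ and $1/\eta$ are all $Q^{O(1)}$.

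The Gaussian tail bound [27, Lemma 1] and a union bound give $\|\hat\Gamma-\Gamma\|_\infty=O(\sqrt{\ln(p)/n})$ with probability at least $1-1/p$. We work on this event and put

$$\varepsilon=\|\hat\Gamma-\Gamma\|_\infty+2\beta^3\rho^g.$$

Taking $C_0$ large makes $\varepsilon$ smaller than any prescribed negative power of $Q$. In particular, we may assume $\varepsilon\le\min\{\eta,\tau/2\}$ and $g\ge2R$.

Write $X\approx Y$ if $\|X-Y\|\le Q^{O(1)}\varepsilon$. Products of boundedly many matrices with norms $Q^{O(1)}$ preserve this relation. So do inverses, full-rank pseudoinverses and positive square roots, when the least singular values are at least $Q^{-O(1)}$.

*Step 1: two basic estimates.* Fix a $g$-good node $j$. Paths and branches will refer to the tree on $\mathcal B(j,g)$. If $a,b\in\mathcal B(j,R)$ and $v$ lies on the path between them, then

$$\|\Sigma^{(ab)}-\Sigma^{(av)}(\Sigma^{(vv)})^{-1}\Sigma^{(vb)}\|\le\beta\rho^g. \tag{14}$$

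Indeed, the difference is zero if $v\in\{a,b\}$, and otherwise it equals $\Sigma_{[V\setminus\{v\}]}^{(ab)}$. Any route from $a$ to $b$ that avoids $v$ leaves $\mathcal B(j,g)$, so it has length at least $2(g-R)\ge g$. Lemma 4(a) now applies.

Let $F_{vU}$ be the matrix with columns $c_{va}$, $a\in U$. If $v$ is visible, $U\subseteq\mathcal B(v,R)\setminus\{v\}$ and $|U|\ge Q$, then (6) gives

$$\sigma_m(F_{vU})\ge\gamma^R. \tag{15}$$

Choose an $m$-subset $U_0\subseteq U$ maximizing $|\det F_{vU_0}|$. By Cramer's rule, $F_{vU}=F_{vU_0}X$ with $\|X\|_\infty\le1$. Hence

$$\sigma_m(F_{vU_0})\ge\gamma^R/\sqrt{m|U|}\ge Q^{-O(1)}. \tag{16}$$

*Step 2: the windows.* Linked nodes satisfy $|\Gamma_{ab}|\ge\tau/2$. By Lemma 4(a), they are at distance at most $R_0/2$. Thus $W_v\subseteq\mathcal B(v,R_0)$ for every node $v$. Together with Sec. IV, this gives the running time.

Conversely, let $v\in\mathcal B(j,R_0)$ and $a\in\mathcal B(v,L)$. The ball $\mathcal B(v,L)$ has more than $2Q+2$ nodes. Apply visibility at $v$ with $x=u_v$, and at $a$ with $x=u_a$. This yields a node $b\notin\{v,a\}$ of the ball with $|\Gamma_{vb}|,|\Gamma_{ab}|\ge\gamma^{2L}=2\tau$. Hence $\mathcal B(v,L)\subseteq W_v$.

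In particular, every neighbor of $j$ lies in $W_j$. Now fix any $k\in W_j\setminus\{j\}$. The set $W\cup\{j,k\}$ lies in $\mathcal B(j,R/2)$, so it has at most $d^R$ nodes and diameter at most $R$.

If $v$ is equal or adjacent to $j$ or $k$, each branch at $v$ has at least $2^{L-1}-1$ nodes within distance $L-1$ of $v$. Therefore

$$\text{each branch at such a node }v\text{ contains at least }2dQ\text{ nodes of }W. \tag{17}$$

In particular, $|W|\ge6dQ$.

*Step 3: edges are accepted.* Let $\{j,k\}\in\mathcal E$. Let $A$ and $B$ be the parts of $W$ on the sides of $j$ and $k$. Both have at least $2dQ$ nodes. By (14),

$$\hat\Gamma_{A,\,B\cup\{j,k\}}\approx F_{jA}^\top(\Sigma^{(jj)})^{-1}F_{j,\,B\cup\{j,k\}},$$

$$\hat\Gamma_{A\cup\{j,k\},\,B}\approx F_{k,\,A\cup\{j,k\}}^\top(\Sigma^{(kk)})^{-1}F_{kB}.$$

No diagonal entry of $\Gamma$ occurs here, so the noise variances play no role.

Apply (16) at $j$ to choose $A_0\subseteq A$ and $B_0\subseteq B$. The first relation gives $\sigma_m(\hat\Gamma_{A_0B_0})\ge Q^{-O(1)}$, and the same bound then holds for this block of either right side. A matrix $X$ of rank at most $m$ with $X_{A_0B_0}$ invertible satisfies $X_{ab}=X_{aB_0}(X_{A_0B_0})^{-1}X_{A_0b}$. Hence all the residuals examined in step 5 of the algorithm are at most $Q^{O(1)}\varepsilon$ in magnitude. This is at most $\eta$ for large $C_0$, so the pair is accepted.

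*Step 4: non-edges are rejected.* Suppose that $\{j,k\}$ is accepted with a partition $A,B$. Since $\hat\Gamma-E$ has rank at most $m$ on the window, and $\hat\Gamma$ is symmetric,

$$\sigma_{m+1}(\hat\Gamma_{A,\,B\cup\{j,k\}})\le d^R\eta,\qquad \sigma_{m+1}(\hat\Gamma_{B,\,A\cup\{j,k\}})\le d^R\eta. \tag{18}$$

Call a branch *$A$-rich* if it contains at least $Q$ nodes of $A$, and define *$B$-rich* likewise. Each branch in (17) is rich in at least one of these ways.

*Claim.* Let $v\in\{j,k\}$ and let $w$ be a neighbor of $v$. If some branch at $w$ that avoids $v$ is $A$-rich, then no branch at $w$ that avoids $v$ is $B$-rich.

Suppose otherwise. There are at least two such branches and each is rich, so we can choose two distinct ones, an $A$-rich $X_1$ and a $B$-rich $X_2$. Let $X_3$ be a branch at $v$ that avoids $w$. By the symmetry of (18), we may assume that $X_3$ is $A$-rich.

Put $A_1=A\cap X_1$, $B_2=B\cap X_2$ and $A_3=A\cap X_3$. Using (14) at most twice per entry, the matrix $\hat\Gamma_{A_1\cup A_3,\,B_2\cup\{v\}}$ agrees entrywise, to within $\varepsilon$, with

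$$\begin{bmatrix}F_{wA_1}^\top(\Sigma^{(ww)})^{-1}&0\\0&F_{vA_3}^\top(\Sigma^{(vv)})^{-1}\end{bmatrix}\begin{bmatrix}\Sigma^{(ww)}&\Sigma^{(wv)}\\ \Sigma^{(vw)}&\Sigma^{(vv)}\end{bmatrix}\begin{bmatrix}(\Sigma^{(ww)})^{-1}F_{wB_2}&0\\0&u_v\end{bmatrix}.$$

By (15), the first factor has full column rank $2m$ and least singular value at least $\gamma^R/\beta$. By (A2), the second has least singular value at least $1/\beta$. The third has $\sigma_{m+1}\ge\gamma^R/\beta$. So the product has $\sigma_{m+1}\ge\gamma^{2R}/\beta^3$. But (18) bounds this singular value by $d^R(\eta+\varepsilon)\le\gamma^{2R}/(2\beta^3)$. This contradiction proves the claim.

Now suppose that $j$ and $k$ are not adjacent. Let $w$ and $w'$ be the neighbors of $j$ and $k$ on the path between them; possibly $w=w'$. By (A1), some branch $X$ at $w$ contains neither $j$ nor $k$. By symmetry, assume that $X$ is $A$-rich.

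The set $X$ is a branch at $w$ avoiding $j$, and it is contained in a branch at $w'$ avoiding $k$. By the claim, no branch at $w$ avoiding $j$, and no branch at $w'$ avoiding $k$, is $B$-rich. There are at most $2(d-1)$ such branches, and they cover the tree except possibly for the node $w=w'$. Thus

$$|B|\le2(d-1)(Q-1)+1<2dQ,$$

which contradicts acceptance. ■

*Proof of Theorem 4.* On the event above, $\mathcal G$ is known. Change basis so that $\Sigma^{(vv)}=I$ for all $v$. This alters (14)–(16) only by constant factors.

At each node $v$, choose $m$-sets $U_1,U_2,U_3\subseteq\mathcal B(v,L)$ in three different branches so as to maximize $\min_{i\ne l}\sigma_m(\hat\Gamma_{U_iU_l})$. Put $F_i=F_{vU_i}$. By (14), $\hat\Gamma_{U_iU_l}\approx F_i^\top F_l$ for every such choice. By (16), the maximum is at least $Q^{-O(1)}$. Hence the chosen sets satisfy $\sigma_m(F_i)\ge Q^{-O(1)}$.

Rotate $z_v$ so that $F_1$ is symmetric positive definite. This fixes $T_v$. The three-indicator identity of factor analysis reads

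$$\hat\Gamma_{U_1U_2}(\hat\Gamma_{U_3U_2})^{-1}\hat\Gamma_{U_3U_1}\approx F_1^2.$$

The square root of the symmetric part of the left side estimates $F_1$. Then $F_2\approx F_1^{-1}\hat\Gamma_{U_1U_2}$ gives an estimate of $F_2$. Each $a\in\mathcal B(v,L)\setminus\{v\}$ lies in a different branch from $U_i$ for some $i\in\{1,2\}$, and $c_{va}\approx F_i^{-\top}\hat\Gamma_{U_ia}$ gives an estimate of $c_{va}$.

For an edge $\{v,w\}$, let $A$ be the part of $\mathcal B(v,L)\setminus\{v\}$ on the side of $v$, and define $B$ likewise for $w$. By (14), $\hat\Gamma_{AB}\approx F_{vA}^\top\Sigma^{(vw)}F_{wB}$. By (15), taking pseudoinverses estimates $\Sigma^{(vw)}$ with error $Q^{O(1)}\varepsilon$.

On a tree, the precision matrix is the sum of the inverse joint covariances of the edges, minus $\deg(v)-1$ times the inverse covariance of each node $v$, all padded with zeros [1]. Apply this formula to the tree model $\Sigma_{[U]}$ with $U=\mathcal B(v,g)$. It expresses block row $v$ of $\Omega'$ through the joint covariances of the edges at $v$. By Lemma 4(b), these differ from the true ones by $O(\rho^g)$.

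Define $\hat\Omega$ by the same formula on $\mathcal G$, using the estimated covariances. Each block has error $Q^{O(1)}\varepsilon$. Each block row and column has at most $d+1$ nonzero blocks, which gives the bound in operator norm. ■

*Proof of Theorem 5.* Let $v$ be a node for which $U=\mathcal B(v,g-R)$ induces a tree. Let $v=v_0,\dots,v_s=a$ be a path with $1\le s\le R$, and let $X_i$ be the branch at $v_{i-1}$ containing $v_i$. In the tree model on $U$, the regression matrix of $z_{v_i}$ on $z_{v_{i-1}}$ is

$$-\Sigma_{[X_i]}^{(v_iv_i)}\,\Omega^{(v_iv_{i-1})}.$$

Its least singular value is at least $\nu/\beta$. By the Markov property, $\sigma_m(\Sigma_{[U]}^{(va)})\ge\beta^{-1}(\nu/\beta)^s$. If $g$ is at least a sufficiently large constant multiple of $R$, Lemma 4(b) gives

$$\sigma_m(\Sigma^{(va)})\ge(2\beta)^{-1}(\nu/\beta)^s\ge(2d\gamma)^s.$$

A uniform unit vector $u\in\mathbb R^m$ satisfies $P(|x^\top u|<t)\le t\sqrt m$ for each unit vector $x$. Hence, for fixed $x$,

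$$P\big(|x^\top c_{va}|<2\gamma^s\big)\le2\sqrt m\,(2d)^{-s}.$$

These events are independent over $a$, and at most $d^s$ nodes are at distance $s$ from $v$. The expected number that occur is thus at most $2\sqrt m$. By Chernoff's bound, at least $Q$ of them occur with probability at most $e^{4\sqrt m-Q}$.

Take a $(\gamma^R/\beta)$-net of the unit sphere with at most $(3\beta\gamma^{-R})^m$ points. Since $\|c_{va}\|\le\beta$, inequality (6) for a vector $x$ implies the event above for a nearest net point. Therefore $v$ fails to be visible with probability at most

$$(3\beta\gamma^{-R})^me^{4\sqrt m-Q}\le\exp\big(O(m\ln Q)-Q\big).$$

For large $C_1$, this is at most $p^{-2}$.

Now choose $C_2$ large enough for the requirement on $g$ above and for Theorem 3. By a union bound, all such nodes $v$ are visible with probability at least $1-1/p$. If $\mathcal B(j,g)$ induces a tree, then so does $\mathcal B(v,g-R)$ for each $v\in\mathcal B(j,R)$. Hence $j$ is $g$-good. Theorems 3 and 4 give the main assertion and (i).

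For (ii), take the least admissible $g$, which is $O(\ln\ln p)$. A node whose ball of radius $g$ is not a tree lies within distance $g$ of a cycle of length at most $2g+1$. In the pairing model, the expected number of such cycles is $O((d-1)^{2g+1})=(\ln p)^{O(1)}$. So w.h.p. there are only $(\ln p)^{O(1)}$ such nodes. Every wrongly decided pair consists of two of them. ■
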